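# DONOR APPROXIMATION WITH OUTCOME-TRAINED NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood-guided flow matching (NGFM) learns a missing potential-outcome law from the outcomes of $K$ nearby donors in the other treatment arm. Its donor approximation theorem requires a metric that is independent of those outcomes, whereas the algorithm trains the metric on them. We remove this requirement. Averaged over queries with the weights used in training, the same Wasserstein bound holds, up to an additive remainder, for any encoder fitted from a class of VC dimension $V$. For bounded outcomes and propensities in $[\eta,1-\eta]$, the remainder has order $\sqrt{V\log n/(\eta n)}$, where uniform nearest-neighbor arguments give $\sqrt{V\log n/K}$. A lower bound for linear encoders shows that the resulting rate is optimal, including the logarithm and the dependence on overlap. We also reduce the leading sampling constant to its optimal value, and show that NGFM's reliability weights yield a guarantee without uniform overlap.

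## 1 Introduction

A conditional outcome distribution can be estimated by placing weights on the outcomes of similar units. With many covariates, the notion of similarity must itself be learned, usually from the same outcomes. The selected neighbors then depend on the noise that they are supposed to average out.

NGFM (Anonymous, 2027) works in this way. It trains an encoder on factual outcomes, freezes it, and uses opposite-arm neighbors as flow-matching endpoints. Theorem 1 of that paper compares the donor law $\widehat Q$ with the target law $P$. For outcomes in an interval of length $D$, it states that

$$\mathbb E\,W_1(\widehat Q,P)\le L\bar d+\frac{D}{2\sqrt{K_{\rm eff}}}.\tag{1}$$

Here $L$ is a local Lipschitz constant, $\bar d$ is the weighted donor distance, and $K_{\rm eff}$ is the effective donor count. The theorem assumes an independently fitted metric. As its authors point out, it does not cover their implemented graph.

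Two remedies are standard. Sample splitting restores independence but changes the algorithm. A union bound over all possible neighbor sets keeps the algorithm but raises the sampling term to $\sqrt{V\log n/K}$. That bound is vacuous once the encoder's complexity exceeds the size of one neighborhood. At a single query this loss is real: a linear encoder with $K+1$ parameters can produce constant error at arbitrarily large sample sizes.

The training objective, however, averages over all queries. We therefore ask: *how complex can an outcome-trained encoder be before the average donor error exceeds the bound for an independent metric?* To corrupt many neighborhoods, an encoder must either select on many outcomes or send many queries to the same few donors. Its complexity limits the first option. We show that overlap or reliability weighting limits the second, even though the encoder has also seen the treatment labels.

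We make three contributions. First, we prove the averaged form of (1) for outcome-trained graphs, with no condition on the optimizer or on convergence of the encoder. Second, we control donor reuse under NGFM's weights, with and without uniform overlap. Third, we prove a matching lower bound under overlap. It locates the largest harmless complexity at $V\log n\asymp\eta n/K$.

## 2 Related work

**Distributional local averaging.** Dombry et al. (2023, Proposition 1) prove a bound of the form (1) for outcome-independent weights and derive minimax rates. Bénézet et al. (2024) treat vector outcomes in a fixed metric. Recent guarantees for learned representations use a separate fitting sample or a fixed model (Otero & Demeulemeester, 2026; Freitas et al., 2026). Our weights may depend on the outcomes being weighted.

**Data-dependent neighborhoods.** Kpotufe (2011) and Jiang (2019) obtain uniformity over queries by counting neighbor sets. Extended to a class of metrics, their argument gives the term $\sqrt{V\log n/K}$. Results for learned linear reductions rely on cross-validation or on accurate estimation of a true subspace (Conn & Li, 2019; Klock et al., 2021). The closest precedents for our additive remainder are Nobel (1996), for data-dependent partitions, and Devroye et al. (1994). The latter combine the cone lemma of Stone (1977) with bounded differences to concentrate the integrated error in a fixed metric. The cone lemma alone does not bound reuse across two arms, and the match-count bounds of Abadie & Imbens (2006) concern a fixed metric. We control reuse after the metric has been chosen from the data.

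**Information and selection bias.** Bounding selection bias by mutual information is due to Russo & Zou (2016) and Xu & Raginsky (2017). Jiao et al. (2017) study heavy-tailed measurements. Our Proposition 1 applies this principle through the coupling of Marton (1996). The new ingredients are the donor-load bounds, the resulting approximation theorem, and the matching construction.

## 3 Outcome-trained neighborhoods

### 3.1 Target laws and tail conditions

Let $(X_i,A_i,Y_i)$, $i\le n$, be i.i.d., with binary treatments and scalar outcomes. Write $P_a(\cdot\mid x)$ for the law of $Y$ given $X=x$ and $A=a$. Under consistency, exchangeability, and positivity, this is the potential-outcome law. Unit $i$ has factual law $\mu_i=P_{A_i}(\cdot\mid X_i)$ and target law $P_i=P_{1-A_i}(\cdot\mid X_i)$. Let $\mathcal G$ contain all covariates and treatments.

We keep the tail assumptions of the NGFM paper. After a common shift, every $P_a(\cdot\mid x)$ has $L^q$ norm at most $\sigma$, for some $q\in(2,\infty]$. Put

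$$H=\frac{q}{q-2}\,4^{1/q}\sigma,\qquad p=\frac{2q}{q-2},$$

so that $1/p+1/q=1/2$. The constant $H$ is the one in that paper. Bounded outcomes correspond to $q=\infty$, $p=2$, and $H=\sigma=D/2$.

### 3.2 Donor weights and their error

**The graph.** An encoder $g:\mathcal X\to\mathbb R^d$, including any standardization, defines distances $d_{ij}=|g(X_i)-g(X_j)|$. Unit $i$ ranks the other units by distance. We break ties by $|i-j|$ and then by $j$.

Fix $1\le R\le K<n$ and a numerical floor $\varepsilon_s>0$. Let $s_i$ be the distance to the $K$th unit of either arm, and set $\tilde s_i=\max(s_i,\varepsilon_s)$. The donor set $N_i$ consists of the first $K$ opposite-arm units, or all of them if there are fewer. Let $u_i\tilde s_i$ be the distance to the $R$th donor. NGFM uses

$$\psi_{ij}=e^{-d_{ij}^2/(2\tilde s_i^2)},\quad Z_i=\sum_{j\in N_i}\psi_{ij},\quad q_{ij}=\frac{\psi_{ij}}{Z_i}\mathbf 1\{j\in N_i\},\quad r_i=e^{-(u_i-1)_+^2/2}.$$

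A query with fewer than $R$ donors has $r_i=0$ and contributes zero to every sum over queries. Define

$$w_{ij}=r_iq_{ij},\quad \widehat Q_i=\sum_jq_{ij}\delta_{Y_j},\quad K_{{\rm eff},i}=\Big(\sum_jq_{ij}^2\Big)^{-1},\quad b_i=\sum_jq_{ij}W_1(\mu_j,P_i).$$

The local regularity assumption behind (1) is $W_1(\mu_j,P_i)\le Ld_{ij}$ for $j\in N_i$. It gives $b_i\le L\bar d_i$, where $\bar d_i=\sum_jq_{ij}d_{ij}$.

**The error.** For a signed measure $\nu$ of total mass zero, let $\|\nu\|=\int|\nu((-\infty,z])|\,dz$. Then $W_1(P,Q)=\|P-Q\|$. For a nonnegative matrix $w$, set

$$\operatorname{Err}(w,y)=\frac1n\sum_i\Big\|\sum_jw_{ij}(\delta_{y_j}-P_i)\Big\|.$$

For the NGFM weights, $\operatorname{Err}(w,Y)=n^{-1}\sum_ir_iW_1(\widehat Q_i,P_i)$. Each query thus has the weight that it receives in the training objective.

### 3.3 Encoder complexity and donor load

The fitted encoder $\hat g$ lies in a fixed class $\mathcal F$ and may depend on the whole sample in any measurable way. Its weight matrix is $\hat w$. Let $V\ge1$ bound the VC dimension of the sets

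$$\{(x,x',x'',t,u):|g(x)-g(x')|^2\le t\,|g(x)-g(x'')|^2+u\},\qquad g\in\mathcal F.\tag{2}$$

With $N$ parameters, $V=O(N)$ for linear encoders and $V=O(N\log N)$ for ReLU networks of fixed depth (Anthony & Bartlett, 1999, Chapter 8).

The *load* of donor $j$ is $\lambda_j=\sum_i\hat w_{ij}$, which can be read from the fitted graph. Write

$$\Lambda_p=\Big(\mathbb E\,\frac1n\sum_j\lambda_j^p\Big)^{1/p}.$$

The *scale count* of a graph is the number of intervals $[2^k\varepsilon_s,2^{k+1}\varepsilon_s)$, $k\ge0$, that contain some $s_i$, plus $K^{-1}\#\{i:s_i<\varepsilon_s\}$. Standardized coordinates give $s_i\le\sqrt{2nd}$. In that case, if the floor is never active, the scale count is at most $1+\log_2(\sqrt{2nd}/\varepsilon_s)$.

## 4 What does reusing the outcomes cost?

We first compare the observed outcomes with fresh ones on the same graph, and then bound the difference for NGFM. Appendices A and B contain the proofs. Constants $C$ depend only on their subscripts unless stated otherwise.

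**Information and load control the difference.** Given $\mathcal G$, draw $Y'$ from $\bigotimes_j\mu_j$, independently of $Y$ and of the fit. Define

$$\Delta=\big|\mathbb E\operatorname{Err}(\hat w,Y)-\mathbb E\operatorname{Err}(\hat w,Y')\big|.$$

**Proposition 1** (Outcome reuse)**.** *For any random nonnegative matrix $\hat w$ with row sums at most one,*

$$\Delta\le2\sigma\Lambda_p\sqrt{I(\hat w;Y\mid\mathcal G)/n},$$

*where $I$ denotes conditional mutual information.*

An independently fitted metric has $I=0$ and hence $\Delta=0$. This is the setting of (1).

**The donor bound survives training on the outcomes.** Put $\xi=\sqrt{V\log n/n}$.

**Theorem 1** (Donor approximation with an outcome-trained metric)**.** *For every fitting rule with values in $\mathcal F$,*

$$\mathbb E\,\frac1n\sum_ir_iW_1(\widehat Q_i,P_i)\le\mathbb E\,\frac1n\sum_ir_i\Big(b_i+\frac{H}{\sqrt{K_{{\rm eff},i}}}\Big)+\Delta.\tag{3}$$

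*Moreover, $r_i/\sqrt{K_{{\rm eff},i}}\le\sqrt{e/R}$, and the following statements hold.*

*(a) In every dimension, $\Delta\le7\sigma(\Lambda_p+9/n)\,\xi$.*

*(b) If the scale count is almost surely at most $J$, then, whatever the propensities,*

$$\Delta\le C_{d,q}\,\sigma\,(JK/R)^{1/2+1/q}\,\xi .$$

*(c) If $\eta\le P(A=1\mid X)\le1-\eta$, then, whatever the scale count,*

$$\Delta\le C_q\,\sigma\Big\{\Big(\frac{5^dK}{\eta R}\Big)^{1/2+1/q}\xi+\frac{5^d}{\eta}\Big(\frac nR\Big)^{1/q}\xi^2\Big\}.$$

*For bounded outcomes, the second term can be dropped:*

$$\Delta\le CD\sqrt{5^d\,\frac KR\,\frac{V\log n}{\eta n}}.\tag{4}$$

*(d) For bounded outcomes, (3) also holds with $H$ replaced by $D/\sqrt{2\pi}$ and $\Delta$ replaced by $\Delta+5DR^{-3/4}$.*

The remainder (4) involves the donor count only through $K/R$, which equals four in NGFM's image experiment. Suppose that $d$ and $K/R$ are bounded, $K\to\infty$, and $V\log n=o(\eta n/K)$. Then all remainders in (d) are $o(K^{-1/2})$. The averaged bound therefore holds without independence and with leading constant $1/\sqrt{2\pi}$ in place of $1/2$.

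Part (b) identifies a further role for reliability. The weights $r_i$ were introduced to discount distant donors. They also limit the total influence of each donor, even where one arm is almost absent.

**From donor laws to rates and generated laws.** A generator shares information across queries, so we also consider pooled errors. Let $\Pi$ be a $\mathcal G$-measurable partition of the queries into at most $m$ blocks, each within one arm. Define

$$\operatorname{Err}_\Pi(w,y)=\frac1n\sum_{S\in\Pi}\Big\|\sum_{i\in S}\sum_jw_{ij}(\delta_{y_j}-P_i)\Big\|.$$

**Corollary 1** (Rates and pooling)**.** *Assume bounded outcomes, overlap $\eta$, $d\ge2$, and $K/R\le c_0$. Suppose that the fitted metric satisfies local regularity with constant $L$ and that the encoded sample has diameter at most $B$. Put $\beta_n=L\{B(K/n)^{1/d}+\varepsilon_s\}$. With $C=C_{d,c_0}$,*

$$\mathbb E\operatorname{Err}(\hat w,Y)\le C\Big\{\beta_n+\frac D{\sqrt K}+D\sqrt{\frac{V\log n}{\eta n}}\Big\},$$

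$$\mathbb E\operatorname{Err}_\Pi(\hat w,Y)\le C\Big\{\beta_n+D\sqrt{\frac{m+V\log n}{\eta n}}\Big\}.$$

Take $K\asymp n^{2/(d+2)}$ and a negligible floor. The first bound is $O(n^{-1/(d+2)})$ whenever $V\log n\lesssim\eta n^{d/(d+2)}$. This is the rate for a known $d$-dimensional representation, while the union bound yields only $(V\log n/n)^{1/(d+2)}$. The second bound has no $K^{-1/2}$ term, so pooled laws can be recovered with one donor per query.

Appendix B of Anonymous (2027) bounds the $W_1$ distance between a generated law and any endpoint law with finite second moment by $\sqrt{C_L\mathcal E}+\nu$. Here $\mathcal E$ is the excess velocity risk, $\nu$ is the integration error, and the velocity satisfies the Lipschitz and integrability conditions stated there. That inequality is deterministic. Applying it to each $\widehat Q_i$ gives, for the generated laws $\widehat P_i$,

$$\frac1n\sum_ir_iW_1(\widehat P_i,P_i)\le\operatorname{Err}(\hat w,Y)+\frac1n\sum_ir_i\big(\sqrt{C_L\mathcal E_i}+\nu_i\big).$$

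Theorem 1 therefore carries over to the flow trained on the implemented graph.

## 5 Lower bounds

The constructions in this section use outcomes that are uniform on $\{-1,1\}$ and independent of $(X,A)$. Thus $b_i=0$, and all error comes from sampling and selection. Appendix C gives the proofs.

### 5.1 Is the rate optimal?

**Theorem 2** (Matching lower bound)**.** *For each $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\eta\le1/2$, and let the integers $1\le R\le K$ and $G\ge1$ satisfy $\max(K,G)\le\eta n^{1-\epsilon}$. There are an i.i.d. model with propensity $\eta$ and a fitting rule over linear encoders $\mathbb R^{2G}\to\mathbb R^2$ such that*

$$\mathbb E\operatorname{Err}(\hat w,Y)\ge c\Big(\frac1{\sqrt K}+\sqrt{\frac{G\log n}{\eta n}}\Big).$$

This class has $V=O(G)$. For $R\asymp K$, Theorems 1 and 2 therefore determine the worst-case sampling error up to a constant throughout the stated range. It is $O(K^{-1/2})$ exactly when $G\log n=O(\eta n/K)$. The proof also shows that the constant $1/\sqrt{2\pi}$ in Theorem 1(d) cannot be lowered.

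### 5.2 Are averaging and the dimension factor needed?

**Proposition 2** (Two obstructions)**.** *(i) Fix $K$. A linear encoder with $K+1$ parameters can be fitted so that, at a prescribed query, $K_{\rm eff}=K$ and $W_1(\widehat Q,P)=1$ with probability tending to one. (ii) The factor $5^d$ in (4) cannot be replaced by $e^{o(d)}$.*

In (i), the right side of (1) equals $K^{-1/2}$. The pointwise statement therefore fails for outcome-trained metrics.

## 6 Conclusion

Training the metric on donor outcomes adds an average error that is governed by the size of the whole sample. Under overlap and bounded outcomes, we determined the resulting worst-case rate. Without uniform overlap, NGFM's own reliability weights limit donor reuse.

## A Detailed analysis of the donor graph

**Reliability offsets a small normalizer.** For a set $S$ of queries, let $\Psi(S)=\max_j\sum_{i\in S:\,j\in N_i}\psi_{ij}$.

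**Lemma 1.** *For every $a\in[2,\infty)$, with $a^*=a/(a-1)$,*

$$\frac{r_i^{a^*}}{Z_i}\le\frac{e^{a/2}}R,\qquad\sum_j\Big(\sum_{i\in S}w_{ij}\Big)^a\le|S|\Big(\frac{e^{a/2}\Psi(S)}R\Big)^{a-1}.$$

*Proof.* The first $R$ donors give $Z_i\ge Re^{-u_i^2/2}$. On $u\ge0$, the function $u^2-a^*(u-1)_+^2$ has maximum $a$, attained at $u=a$. This proves the first inequality. By Hölder's inequality,

$$\Big(\sum_{i\in S}r_iq_{ij}\Big)^a\le\Big(\sum_{i\in S}r_i^{a^*}q_{ij}\Big)^{a-1}\sum_{i\in S}q_{ij}\le\Big(\frac{e^{a/2}\Psi(S)}R\Big)^{a-1}\sum_{i\in S}q_{ij}.$$

Summing over $j$ proves the second. ∎

Since $q_{ij}\le1/Z_i$, the cases $a=2$ and $a=4$ give

$$r_i^2q_{ij}\le e/R,\qquad r_iq_{ij}\le(r_i^{4/3}q_{ij})^{3/4}\le5R^{-3/4}.\tag{5}$$

The first of these implies $r_i^2/K_{{\rm eff},i}\le e/R$.

**Geometry limits reuse.** Put $\gamma=5^{d+1}$. Part (i) below is Stone's lemma with ties allowed.

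**Lemma 2.** *(i) Each unit is among the first $t$ neighbors of at most $\gamma t$ units. (ii) If the scale count is at most $J$, then $\Psi(\{1,\dots,n\})\le C_dKJ$.*

*Proof.* (i) Set $z_i=(g(X_i),\alpha i)\in\mathbb R^{d+1}$. For small $\alpha>0$, the inequality $|z_i-z_k|<|z_i-z_j|$ implies that $i$ ranks $k$ before $j$.

A maximal $1/2$-separated subset of the unit sphere has at most $\gamma$ points. It yields a cover by at most $\gamma$ cones with apex $z_j$, within each of which all angles are below $\pi/3$. If distinct points $z_i,z_k$ lie in one cone and $0<|z_k-z_j|\le|z_i-z_j|$, the law of cosines gives $|z_i-z_k|<|z_i-z_j|$. Among any $t+1$ units in a cone, the one farthest from $z_j$ therefore ranks $t$ units before $j$. Each cone thus contributes at most $t$ units.

(ii) Fix $j$ and $s=2^k\varepsilon_s$, and consider the units with $s_i\in[s,2s)$. A set of diameter $s/2$ contains at most $K$ of them, since otherwise their pooled radii would be at most $s/2$.

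Tile $\mathbb R^d$ by cubes of diameter $s/2$ centered at $g(X_j)+s\ell/(2\sqrt d)$, $\ell\in\mathbb Z^d$. In cube $\ell$, these units satisfy $d_{ij}/\tilde s_i\ge(|\ell|/(4\sqrt d)-1/8)_+$. Their total contribution to $\sum_i\psi_{ij}$ is at most

$$K\sum_{\ell\in\mathbb Z^d}\exp\Big\{-\tfrac12\Big(\frac{|\ell|}{4\sqrt d}-\frac18\Big)_+^2\Big\}=C_dK.$$

Sum over the occupied scales, and add at most one for each unit with $s_i<\varepsilon_s$. ∎

**Finitely many graphs suffice.**

**Lemma 3.** *Given the covariates, there is a map $g\mapsto g^\dagger$ from $\mathcal F$ into a subset of size at most $n^{11V}$ with two properties. The encoders $g$ and $g^\dagger$ induce the same rankings. For every treatment vector,*

$$\max_i\sum_j|w_{ij}(g)-w_{ij}(g^\dagger)|\le5n^{-2}.$$

*Proof.* Let $M=n^5$. Consider the thresholds

$$\tau=2\log(M/k)\quad\text{and}\quad\tau=\big(1+\sqrt{2\log(M/k)}\big)^2,\qquad1\le k\le M.$$

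Apply the test in (2) to every triple of sample points, with $(t,u)$ equal to $(1,0)$, $(\tau,0)$, or $(0,\tau\varepsilon_s^2)$. There are at most $5n^8$ tests. By Sauer's lemma, they produce at most $(5n^8+1)^V\le n^{11V}$ answer patterns. Choose one representative $g^\dagger$ for each pattern.

A pattern determines all rankings and whether $d_{ij}^2\le\tau\tilde s_i^2$ for each threshold. It therefore determines the donor sets, and it determines $\psi_{ij}$ and $r_i$ to within $1/M$. Normalizing gives

$$\sum_j|q_{ij}-q_{ij}^\dagger|\le2\min\Big\{1,\frac K{MZ_i}\Big\}\le2\sqrt{\frac K{MZ_i}}.$$

Lemma 1 gives $r_i/\sqrt{Z_i}\le\sqrt{e/R}$. Hence

$$\sum_j|w_{ij}-w^\dagger_{ij}|\le\frac1M+2\sqrt{\frac{eK}{RM}}\le5n^{-2}.\qquad∎$$

**Overlap controls the load after few rows are removed.** Put $\delta=11\gamma\xi^2/\eta$.

**Lemma 4.** *Assume overlap $\eta$. There is a set of queries, determined by the rankings of $\hat g$ and the treatments, with the following properties. Its size is bounded by a $\mathcal G$-measurable variable of mean at most $40\delta n$. The matrix $w^\circ$ obtained by setting these rows of $\hat w$ to zero satisfies*

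$$\Lambda_p(w^\circ)\le C_p\big(\gamma K/(\eta R)\big)^{1-1/p}.$$

*Proof.* Condition on the covariates and fix $g$. For an integer $t\ge2K/\eta$, let $B_t(g)$ be the set of queries with fewer than $K$ opposite-arm units among their first $t$ neighbors. If $t\ge n-1$, set $B_t(g)=\varnothing$ instead. These sets decrease in $t$, and a query outside $B_t(g)$ has all its donors among its first $t$ neighbors. Conditioning on $A_i$ and applying Chernoff's bound gives $P(i\in B_t(g))\le e^{-\eta t/8}$.

We use the inequality of Finner (1992). If $f_i\ge0$ are functions of independent coordinates, and each coordinate enters at most $k$ of them, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^k)^{1/k}$.

By Lemma 2(i), each treatment enters at most $\gamma t+1\le2\gamma t$ of the events $\{i\in B_t(g)\}$. With $\theta=\eta/(32\gamma)$, we obtain

$$\log\mathbb Ee^{\theta|B_t(g)|}\le\frac n{2\gamma t}\log\big(1+e^{\eta t/16}e^{-\eta t/8}\big)\le\frac n{2\gamma t}e^{-\eta t/16}.$$

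The set $B_t(g)$ depends on $g$ only through its rankings. Sum the exponential moments over the representatives from Lemma 3 and apply Jensen's inequality. Since $\eta t\ge2$,

$$\frac1n\,\mathbb E\max_{g\in\mathcal F}|B_t(g)|\le32\delta+8e^{-\eta t/16}.\tag{6}$$

Let $t_k=2^k\lceil2K/\eta\rceil$, so that $2^{k+1}\le\eta t_k\le3\cdot2^kK$. Let $k_*$ be the first $k\ge0$ with $e^{-2^k/8}\le\delta$. Remove the rows in $B_{t_{k_*}}(\hat g)$. The claim about their number follows from (6).

Split the remaining queries into $S_0=B_{t_0}(\hat g)^c$ and $S_k=B_{t_{k-1}}(\hat g)\setminus B_{t_k}(\hat g)$, $1\le k\le k_*$. By (6) and the minimality of $k_*$,

$$\mathbb E|S_k|\le40ne^{-2^k/16}.$$

This also holds trivially for $k=0$. Lemma 2(i) gives $\Psi(S_k)\le\gamma t_k$. Lemma 1 and Minkowski's inequality now yield

$$\Lambda_p(w^\circ)\le\sum_{k\ge0}\big(40e^{-2^k/16}\big)^{1/p}\Big(\frac{3e^{p/2}\,2^k\gamma K}{\eta R}\Big)^{1-1/p}.$$

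The series converges, which proves the lemma. ∎

## B Proofs of the upper bounds

**Two stability inequalities.** The triangle inequality and $\|\delta_z-P_i\|\le|z|+\sigma$ give

$$|\operatorname{Err}(w,y)-\operatorname{Err}(w,y')|\le\frac1n\sum_j\lambda_j(w)\,|y_j-y_j'|,\tag{7}$$

$$|\operatorname{Err}(w,y)-\operatorname{Err}(w',y)|\le\frac1n\sum_{i,j}|w_{ij}-w'_{ij}|\,(|y_j|+\sigma).\tag{8}$$

Both also hold for $\operatorname{Err}_\Pi$.

**Outcome reuse (Proposition 1).** We use Marton's inequality in the form of Boucheron et al. (2013, Theorem 8.5). If $\mu$ is a product measure and $\rho\ll\mu$, there is a coupling $U\sim\rho$, $U'\sim\mu$ such that

$$\mathbb E\sum_j(\pi_j^2+\pi_j'^2)\le2\,\mathrm{KL}(\rho\|\mu),$$

where $\pi_j=P(U_j\ne U_j'\mid U_j)$ and $\pi_j'=P(U_j\ne U_j'\mid U_j')$.

We may assume that the mutual information is finite. Fix $\mathcal G$ and $\hat w=w$. Take $\mu=\bigotimes_j\mu_j$, and let $\rho$ be the conditional law of $Y$. Put $T=(\mathbb E\sum_j|U_j|^q)^{1/q}$, or $T=\sigma$ if $q=\infty$.

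We have $|U_j-U_j'|\le(|U_j|+|U_j'|)\mathbf 1\{U_j\ne U_j'\}$. Hölder's inequality with exponents $(p,q,2)$, followed by Cauchy–Schwarz, gives

$$\begin{aligned}\mathbb E\sum_j\lambda_j|U_j-U_j'|&\le\mathbb E\sum_j\lambda_j\big(|U_j|\pi_j+|U_j'|\pi_j'\big)\\&\le\|\lambda\|_p\,\big(T^2+n^{2/q}\sigma^2\big)^{1/2}\sqrt{2\,\mathrm{KL}(\rho\|\mu)}.\end{aligned}$$

By (7), the right side divided by $n$ bounds the difference between the two conditional expected errors.

Now average over $(\mathcal G,\hat w)$ and apply Hölder's inequality with the same exponents. The first factor has $L^p$ norm $n^{1/p}\Lambda_p$. The second has $L^q$ norm at most $\sqrt2\,n^{1/q}\sigma$, by Minkowski's inequality in $L^{q/2}$. The third has $L^2$ norm $\sqrt{2I(\hat w;Y\mid\mathcal G)}$. Since $1/p+1/q=1/2$, the proposition follows. ∎

**Fresh outcomes (Eq. (3) and Theorem 1(d)).** Condition on $\mathcal G$ and the fit, and let $F_j$ be the CDF of $\mu_j$. We use the variance calculation of Dombry et al. (2023) and Anonymous (2027). Markov's inequality gives $F_j(z)(1-F_j(z))\le\min\{1/4,(\sigma/|z|)^q\}$. For fixed coefficients $v_j$, therefore,

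$$\mathbb E\Big\|\sum_jv_j(\delta_{Y_j'}-\mu_j)\Big\|\le\|v\|_2\int\min\big\{\tfrac12,(\sigma/|z|)^{q/2}\big\}\,dz=H\|v\|_2.\tag{9}$$

Also $\|\sum_j\hat w_{ij}(\mu_j-P_i)\|\le r_ib_i$. Applying (9) to each row shows that the first term on the right of (3) bounds $\mathbb E\operatorname{Err}(\hat w,Y')$. The definition of $\Delta$ then gives (3).

For (d), let $\zeta_j$ be independent centered variables with total variance $s^2>0$. Goldstein (2010) proves that the $W_1$ distance between the law of $\sum_j\zeta_j$ and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_j\mathbb E|\zeta_j|^3$.

Take $\zeta_j=q_{ij}(\mathbf 1\{Y_j'\le z\}-F_j(z))$. Then $|\zeta_j|\le q_{ij}$ and $s^2\le1/(4K_{{\rm eff},i})$, so

$$\mathbb E\Big|\sum_j\zeta_j\Big|\le\sqrt{2/\pi}\,s+\max_jq_{ij}\le\frac1{\sqrt{2\pi K_{{\rm eff},i}}}+\max_jq_{ij}.$$

The case $s=0$ is trivial. Integrate over the outcome interval, multiply by $r_i$, and use the second inequality in (5). ∎

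**The remainder (Theorem 1(a)–(c)).** Let $v$ be either $\hat w$ or the matrix $w^\circ$ of Lemma 4. Let $v^\dagger$ be the corresponding matrix for $\hat g^\dagger$. The two encoders have the same rankings, so the same rows are removed from both. We may argue conditionally on the covariates and average at the end, so the representatives need not be chosen measurably.

Given $\mathcal G$, the matrix $v^\dagger$ takes at most $n^{11V}$ values. Hence $I(v^\dagger;Y\mid\mathcal G)\le11V\log n$. Lemma 3 also gives $\Lambda_p(v^\dagger)\le\Lambda_p(v)+5/n$.

We have $\mathbb E\max_j|Y_j|\le\sigma\sqrt n$. By (8), replacing $v$ with $v^\dagger$ changes the expected error by at most $10\sigma n^{-3/2}$, for either $Y$ or $Y'$. Proposition 1 therefore yields

$$\Delta(v)\le2\sqrt{11}\,\sigma\big(\Lambda_p(v)+5/n\big)\xi+20\sigma n^{-3/2}\le7\sigma\big(\Lambda_p(v)+9/n\big)\xi.\tag{10}$$

Taking $v=\hat w$ proves (a).

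For (b), Lemmas 1 and 2(ii) give $\Lambda_p\le(e^{p/2}C_dKJ/R)^{1-1/p}$. Insert this in (a), and use $J\ge1$ and $1-1/p=1/2+1/q$.

For (c), apply (10) to $w^\circ$ and use Lemma 4. This gives the first term. It remains to restore the removed rows. Jensen's inequality, $r_i^q\le r_i^2$, and (5) give

$$\sum_j\hat w_{ij}(|y_j|+\sigma)\le(e/R)^{1/q}\|y\|_q+\sigma,$$

which is immediate when $q=\infty$. For $y=Y$ or $y=Y'$, the right side has conditional mean at most $3\sigma(n/R)^{1/q}$ given $\mathcal G$. The number of removed rows has a $\mathcal G$-measurable bound with mean at most $40\delta n$. By (8), restoring them changes either expected error by at most

$$120\,\sigma\delta\,(n/R)^{1/q}.\tag{11}$$

This gives the second term.

For bounded outcomes, all errors lie in $[0,2\sigma]$. The bound (11) can then be replaced by $120\sigma\min(\delta,1)\le120\sigma\sqrt\delta$, which proves (4). ∎

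**Rates and pooling (Corollary 1).** By Jensen's inequality,

$$\exp\Big\{\frac{\bar d_i^{\,2}}{2\tilde s_i^2}\Big\}\le\sum_{j\in N_i}\frac{q_{ij}}{\psi_{ij}}=\frac{|N_i|}{Z_i}\le\frac KRe^{u_i^2/2}.$$

Since $r_iu_i\le2$, it follows that $r_i\bar d_i\le\tilde s_i(2+\sqrt{2\log c_0})$.

For $s\le B$, cover the encoded sample by at most $(5B/s)^d$ balls of radius $s/2$. Each contains at most $K$ units with $s_i>s$. Consequently,

$$\frac1n\sum_is_i\le\int_0^\infty\min\Big\{1,\frac Kn\Big(\frac{5B}s\Big)^d\Big\}ds\le10B(K/n)^{1/d}.$$

Thus $n^{-1}\sum_ir_ib_i\le C\beta_n$, and the first bound follows from Theorem 1.

The proofs of (10) and (11) apply unchanged to $\operatorname{Err}_\Pi$, because it satisfies (7) and (8). It therefore suffices to bound $\mathbb E\operatorname{Err}_\Pi(w^\circ,Y')$. Its bias is again at most $C\beta_n$. Put $v_{S,j}=\sum_{i\in S}w^\circ_{ij}$. By (9) and Cauchy–Schwarz, its conditional sampling term is at most

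$$\frac Hn\sum_{S\in\Pi}\|v_S\|_2\le\frac{H\sqrt m}n\Big(\sum_j\sum_Sv_{S,j}^2\Big)^{1/2}\le\frac{H\sqrt m}n\|\lambda(w^\circ)\|_2.$$

The expectation is at most $H\Lambda_2(w^\circ)\sqrt{m/n}$. Lemma 4 completes the proof. ∎

## C Proofs of the lower bounds

**The model (Theorem 2).** For large $n$, choose an odd prime $m\in[n^{\epsilon/2}/2,n^{\epsilon/2}]$, and let $\omega$ be a primitive $m$th root of unity. Identify $\mathbb R^{2G}$ with $\mathbb C^G$. Draw $(h,\ell)$ uniformly from $\{1,\dots,G\}\times\mathbb Z_m$ and set $X=\omega^\ell e_h$. Independently, draw $A\sim\mathrm{Bernoulli}(\eta)$ and a uniform sign $Y$.

For $\tau\in\mathbb Z_m^G$, the linear encoder $g_\tau(x)=\sum_h\omega^{\tau_h}x_h$ sends $(h,\ell)$ to $\omega^{\ell+\tau_h}$. We call $\ell+\tau_h\in\mathbb Z_m$ the unit's *cell*.

Put $\kappa=\eta n/(Gm)\ge n^{\epsilon/2}$. Let $\Omega$ be the event that every pair $(h,\ell)$ has between $\kappa/2$ and $2\kappa$ treated units, and at least $n/(4Gm)$ controls. Chernoff's bound gives $P(\Omega^c)\le3ne^{-\kappa/8}\to0$. On $\Omega$, for every $\tau$, the treated count $t_z$ and control count $n_z$ of each cell $z$ satisfy

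$$K\le\frac{\eta n}{2m}\le t_z\le\frac{2\eta n}m,\qquad n_z\ge\frac n{4m}\ge K.\tag{12}$$

Every query then has $r_i=1$ and $K$ equally weighted donors in its own cell.

**The sampling term.** Take $\tau=0$. On $\Omega$, the conditional expected error given $\mathcal G$ is the mean absolute average of $K$ independent signs. It is at least $(3K)^{-1/2}$ by the fourth-moment bound. As $K\to\infty$, it is asymptotic to $\sqrt{2/(\pi K)}=D/\sqrt{2\pi K}$. This proves the first term of the lower bound and the optimality of the constant in Theorem 1(d).

**The selection term.** Let $\chi$ be the Legendre symbol modulo $m$. Define

$$T_h(a)=\sum_{j:\,h_j=h,\,A_j=1}\chi(\ell_j+a)\,Y_j,\qquad a\in\mathbb Z_m.$$

Let $\hat\tau_h$ be the smallest maximizer of $T_h$, and take $\hat g=g_{\hat\tau}$. This rule is invariant under permutations of the sample.

Let $\mathcal H$ contain the unordered sample and the ordered sequence of fitted cells and treatments. The graph and the event $\Omega$ are $\mathcal H$-measurable. Exchanging two treated units in one cell preserves both this information and the law of the sample. Given $\mathcal H$, each treated outcome in cell $z$ therefore has mean $S_z/t_z$, where $S_z$ is the sum of the treated outcomes in that cell.

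The target law has mean zero, so $W_1(\widehat Q_i,P_i)\ge|\sum_jq_{ij}Y_j|$. Keep only the control queries. Jensen's inequality and (12) give, on $\Omega$,

$$\mathbb E[\operatorname{Err}(\hat w,Y)\mid\mathcal H]\ge\frac1n\sum_z\frac{n_z}{t_z}|S_z|\ge\frac1{8\eta n}\sum_z\chi(z)S_z=\frac1{8\eta n}\sum_h\max_aT_h(a).\tag{13}$$

We use Sudakov minoration for independent signs $\varepsilon_j$ (Talagrand, 2021, Chapter 6). If $m$ vectors $v^{(a)}$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $\alpha$, then

$$\mathbb E\max_a\sum_jv^{(a)}_j\varepsilon_j\ge c\min\{\alpha\sqrt{\log m},\,\alpha^2\}$$

for a universal $c>0$.

For $a\ne a'$, the identity $\sum_\ell\chi(\ell+a)\chi(\ell+a')=-1$ gives $\sum_\ell\{\chi(\ell+a)-\chi(\ell+a')\}^2=2m$. On $\Omega$, the coefficient vectors of $T_h(a)$ and $T_h(a')$ therefore have squared distance at least $m\kappa=\eta n/G\ge\log m$. Since $\Omega\in\mathcal G$, conditioning on $\mathcal G$ gives

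$$\mathbb E\big[\mathbf 1_\Omega\max_aT_h(a)\big]\ge c\,P(\Omega)\sqrt{\eta n\log m/G}.$$

Insert this in (13) and use $\log m\ge(\epsilon/4)\log n$ for large $n$. The expected error is at least $c_\epsilon\sqrt{G\log n/(\eta n)}$. Of the two fitting rules, the one with the larger expected error proves the theorem. ∎

**Two obstructions (Proposition 2).** Let the propensity be $1/2$, and let the covariate be $U\sim\mathcal N(0,I_{K+1})$. With probability tending to one, there are $K$ treated units with outcome $1$. Choose a unit vector $\theta$ orthogonal to their covariates. Almost surely, no other covariate is orthogonal to $\theta$.

For (i), use the encoder $u\mapsto\theta^\top u$ and the query $u=0$. The treated donors are exactly the selected units, all at distance zero. Thus $K_{\rm eff}=K$, $\widehat Q=\delta_1$, and the error is one.

For (ii), take $K=R=100$ and $d=\lceil24\log n\rceil$. Append an independent covariate $S$, uniform on the unit sphere of $\mathbb R^d$, and set

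$$g_\theta(U,S)=S\,\mathbf 1\{\theta^\top U\ne0\}.$$

The answers to any $N$ tests in (2) are determined by the zero pattern of $3N$ linear forms in $\theta$. There are at most $\sum_{k\le K+1}\binom{3N}k$ such patterns, so $V=O(1)$.

The spherical cap bound gives $P(\langle S_i,S_j\rangle\ge1/2)\le e^{-d/8}\le n^{-3}$. With probability tending to one, all the $S_i$ are therefore more than distance one apart. Every control then has the selected units, located at the origin, as its first $K$ neighbors. It has $r_i=1$ and error one. Hence $\mathbb E\operatorname{Err}(\hat w,Y)\ge1/2-o(1)$.

By (5) and (9), $\mathbb E\operatorname{Err}(\hat w,Y')\le\sqrt e/10$. Thus $\Delta\ge1/4$ for large $n$, while $\xi^2=O(\log n/n)$. Any replacement for $5^d$ in (4) must be at least a constant times $n/\log n$, which is exponential in $d$. ∎

## D Limitations

**Scope of the guarantees.** The bounds concern the reliability-weighted average over training queries, which is where NGFM uses donors. They do not bound the flow's excess risk or its error at new covariates. As in (1), a small bias requires that the fitted metric preserve the conditional outcome laws.

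**Encoder size.** The VC bounds are uninformative when $V\log n$ is comparable to $n$, as it is for overparameterized networks. Proposition 1 still applies in that regime, but it needs a separate bound on the information used by training.

**Extent of optimality.** The matching result covers bounded outcomes, overlap, $R\asymp K$, and the parameter range of Theorem 2. We do not prove that the dependence on $K/R$, on the scale count, or on a finite moment order is optimal.
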